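# Computing the Scaling Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scaling dimension of a formal context is the least number of columns of a data table from which its extents can be derived with a given family of scales. For interordinal scales, Ganter, Hanika and Hirth characterized it by covers with extent ladders, bounded it within a factor of two, and expected it to be intractable. We determine its complexity for every family of ordinal, interordinal, nominal, biordinal, multiordinal and contranominal scales, in any mixture and with any restriction on sizes. Four explicit types of families admit polynomial algorithms, and all others are NP-hard. The interordinal case is tractable, because ladder covers are an instance of a matching problem studied by Fleiner and by Eppstein. For this case we also replace the factor two by a sharp factor 4/3.

**Keywords:** Formal Concept Analysis, Conceptual Scaling, Scaling Dimension, Matching, Complexity Dichotomy

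## 1 Introduction

Conceptual scaling turns a data table into a formal context by reading each column through a scale [6]. Different tables can lead to the same extents, and one would like to find the smallest. Ganter, Hanika and Hirth [5] call its number of columns the *scaling dimension*. For ordinal scales they show that it is the width $w$ of the ordered set of meet-irreducible extents. Their main theorem states that for interordinal scales it is the least number of *extent ladders* covering these extents, and hence lies between $w/2$ and $w$. The theorem gives no method for finding this number, and its authors doubted that a polynomial one exists, either for interordinal scales or in general. Later work proved NP-completeness of related problems on single scale measures, where the scale is part of the input [8].

We first make the ladder theorem effective. Ladder covers have been studied under other names: Fleiner [4] proved a min–max theorem for symmetric chains in symmetric posets, and Eppstein [3] computed the lattice dimension of a graph by a maximum matching. Transferring their results yields a formula and a polynomial algorithm for the interordinal scaling dimension. From the formula we obtain new bounds that differ by a factor of only $4/3$, and we show that every value between them occurs.

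Our main result, Theorem 2, settles how far this tractability extends. It classifies all families composed of the types of scales named in [5]. For example, the ordinal and the interordinal dimension are each polynomial, but admitting both kinds of scales makes the problem NP-hard. Interordinal scales with at most $n$ values give a polynomial problem for $n\le3$ and an NP-hard one for every fixed $n\ge4$. The nominal, contranominal and biordinal dimensions are all NP-hard. We close with the drive concepts data set, whose interordinal scaling dimension turns out to be two, one less than reported in [5].

## 2 Contexts derived by plain scaling

All formal contexts $\mathbb K=(G,M,I)$ are finite, with $G\ne\emptyset$, and are given by their incidence tables. We write $\bar A=G\setminus A$ and $[n]=\{1,\dots,n\}$.

The extents of $\mathbb K$ are the intersections of attribute extents, with $G$ as the empty intersection. An attribute extent is (meet-)**irreducible** if it is not the intersection of the strictly larger attribute extents. The set of irreducible extents is $\operatorname{Irr}(\mathbb K)$, and all other extents are **reducible**. A family of extents generates all extents by intersection if and only if it contains $\operatorname{Irr}(\mathbb K)$.

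### 2.1 Scale measures and blocks

A **scale** is a formal context $\mathbb S$ whose objects are called values. As in the proofs of [5], data tables are complete, and a column need not use every value of its scale. A scaled column is thus a map $\sigma\colon G\to G_{\mathbb S}$. The attribute extents of the **derived context** are the preimages, under the columns, of the attribute extents of their scales. A map $\sigma$ is a **measure** of $\mathbb K$ if all its preimages of attribute extents are extents of $\mathbb K$.

**Definition 1 (Scaling Dimension [5]).** For a family $\mathcal S$ of scales, $\operatorname{sd}_{\mathcal S}(\mathbb K)$ is the least number of columns with scales from $\mathcal S$ whose derived context has the same extents as $\mathbb K$. We put $\operatorname{sd}_{\mathcal S}(\mathbb K)=\infty$ if there is no such table.

A subset of $\operatorname{Irr}(\mathbb K)$ is a **block** if its members are preimages of attribute extents under one measure into one scale of $\mathcal S$. Subsets of blocks are blocks.

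**Lemma 1.** $\operatorname{sd}_{\mathcal S}(\mathbb K)$ is the least number of blocks covering $\operatorname{Irr}(\mathbb K)$.

*Proof.* A derived context has the same extents as $\mathbb K$ exactly when its attribute extents are extents of $\mathbb K$ and include $\operatorname{Irr}(\mathbb K)$. ∎

We call a fixed family $\mathcal S$ **hard** if it is NP-hard to decide, given $\mathbb K$ and $d$, whether $\operatorname{sd}_{\mathcal S}(\mathbb K)\le d$.

### 2.2 Basic scales

The following scales from [6] will be called **basic**. In the first three items, $n\ge2$ and the set of values is $[n]$.

- The **ordinal** scale $\mathbb O_n$ has the nonempty initial segments as attribute extents.
- The **interordinal** scale $\mathbb I_n$ has the nonempty initial and final segments.
- The **contranominal** scale $\mathbb N^c_n$ has the complements of the singletons.
- The **multiordinal** scale $\mathbb M_{n_1,\dots,n_k}$, where $k\ge2$ and $n_1\ge\dots\ge n_k\ge1$, has as values $k$ disjoint chains of sizes $n_1,\dots,n_k$, called its *parts*. Its attribute extents are the nonempty initial segments of the parts. It is **biordinal** if $k=2$, and **nominal** if all $n_i=1$.

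The scales $\mathbb I_2$, $\mathbb N_2^c$ and $\mathbb M_{1,1}$ have the same blocks. We write this **dichotomic** scale as $\mathbb I_2$ and count it as interordinal only. The dimension with respect to all interordinal scales is denoted by $\operatorname{ISD}(\mathbb K)$.

An extent $A\ne\emptyset,G$ is **two-sided** if $\bar A$ is an extent too. A **ladder** is a family $\mathcal C\cup\{\bar A: A\in\mathcal C\}$, where $\mathcal C$ is a chain of nonempty proper subsets of $G$. The pairs $\{A,\bar A\}$ are its **rungs**. Ladders consisting of extents are the **extent ladders** of [5].

Two sets are **parallel** if they are disjoint or their union is $G$. Two incomparable members of a ladder have the form $A,\bar B$ with $A,B\in\mathcal C$, and are therefore parallel.

**Lemma 2.** Let $\mathcal B\subseteq\operatorname{Irr}(\mathbb K)$.

1. $\mathcal B$ is a block for $\mathbb O_n$ iff it is a chain with at most $n-1$ members.
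2. $\mathcal B$ is a block for $\mathbb M_{n,m}$ iff it is covered by two chains, of at most $n$ and at most $m$ extents, whose largest members are $H$ and $\bar H$ for some $H\subseteq G$.
3. Suppose that $\emptyset$ is a reducible extent. Then $\mathcal B$ is a block for $\mathbb I_n$ iff it lies in an extent ladder with at most $n-1$ rungs.

*Proof.* The preimages under a measure have the stated form, after discarding $G$ in 1 and both $G$ and $\emptyset$ in 3. Conversely, map each object to the position of the first member of the relevant chain that contains it. In 1 and 3, first append $G$ to the chain. ∎

## 3 Measurability and complexity

### 3.1 Interordinal scales

Let $\mathcal P$ be a family of nonempty proper subsets of $G$ that is closed under complementation. The graph $\Gamma(\mathcal P)$ has vertex set $\mathcal P$, and $A,B$ are adjacent if $A\subsetneq\bar B$. Up to complementation this is Eppstein's semicube graph. The next lemma is his argument [3, Sections 4 and 5], which works for any such family.

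**Lemma 3.** $\mathcal P$ can be partitioned into $d$ nonempty ladders iff $\Gamma(\mathcal P)$ has a matching that misses exactly $2d$ vertices.

*Proof.* For a ladder with chain $A_1\subsetneq\dots\subsetneq A_r$, the edges $\{A_i,\bar A_{i+1}\}$ match all its members except $\bar A_1$ and $A_r$.

Conversely, add all pairs $\{A,\bar A\}$ to a given matching. Following a matching edge from $A$ and then an added edge leads to a proper superset of $A$, so no cycle arises. Each component is a path $\bar A_1,A_1,\bar A_2,A_2,\dots,\bar A_r,A_r$ with $A_1\subsetneq\dots\subsetneq A_r$. It is a ladder with exactly two unmatched members. ∎

For an antichain $\mathcal A\subseteq\mathcal P$, join two members if they are parallel. Let $\operatorname{odd}(\mathcal A)$ be the number of components of odd size in this graph.

Part 1 of the next theorem is Fleiner's min–max theorem [4], recast for antichains of extents. We give a proof because part 2 uses the antichain that it constructs.

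We need the Gallai–Edmonds theorem [11, Chapter 24]. In a graph, let $\mathcal D$ be the set of vertices missed by some maximum matching, and let $\mathcal T$ be the set of vertices outside $\mathcal D$ with a neighbor in $\mathcal D$. Then all components of the subgraph induced on $\mathcal D$ have odd size. If there are $c$ of them, a maximum matching misses exactly $c-|\mathcal T|$ vertices.

**Theorem 1 (Interordinal Dimension and Antichains).** Let $\mathbb K$ have an extent other than $\emptyset$ and $G$. Then $\operatorname{ISD}(\mathbb K)$ is finite iff all irreducible extents are two-sided. In that case let $\mathcal P$ consist of the irreducible extents and their complements, and let $w^*$ be the width of $(\mathcal P,\subseteq)$.

1. $\operatorname{ISD}(\mathbb K)$ is the maximum of $\frac12\bigl(|\mathcal A|+\operatorname{odd}(\mathcal A)\bigr)$ over all antichains $\mathcal A\subseteq\mathcal P$.
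2. $\frac12w^*\le\operatorname{ISD}(\mathbb K)\le\frac23w^*$.
3. A smallest table can be found in time $O(|G||M|^2+|M|^3)$.

*Proof.* If the dimension is finite, the complement of each irreducible extent is an extent. Some irreducible $A$ is nonempty, so $\emptyset=A\cap\bar A$ is reducible and all irreducible extents are two-sided. Conversely, each two-sided extent can be obtained from a dichotomic column.

By Lemmas 1 and 2, or by [5, Theorem 2], the dimension is the least number of extent ladders covering $\operatorname{Irr}(\mathbb K)$. A subset of a ladder that is closed under complementation is a ladder. We may therefore assume that the ladders partition $\mathcal P$. By Lemma 3, a maximum matching of $\Gamma(\mathcal P)$ misses exactly $2\operatorname{ISD}(\mathbb K)$ vertices.

Finding the irreducible extents, testing their complements and building the graph takes time $O(|G||M|^2)$. A maximum matching takes time $O(|M|^3)$ [11]. This proves 3.

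A ladder meets an antichain $\mathcal A$ in at most two sets, and these lie in one component. A component of size $k$ thus requires $\lceil k/2\rceil$ ladders of its own. This gives "$\ge$" in 1 and the lower bound in 2.

For the other inequalities, take $\mathcal D$ and $\mathcal T$ for the graph $\Gamma(\mathcal P)$, and let $\mathcal A$ be the antichain of minimal members of $\mathcal D$.

*The set $\mathcal D$ is closed upwards in $\mathcal P$.* Let $A\subsetneq B$, and take a maximum matching missing $A$. If it contains an edge $\{B,C\}$, then $A\subsetneq B\subsetneq\bar C$, and we can replace this edge by $\{A,C\}$. Hence $B\in\mathcal D$.

It follows that
$$X\text{ has a neighbor in }\mathcal D\iff\bar X\in\mathcal D\setminus\mathcal A.\tag{1}$$
Let the subgraph on $\mathcal D$ have $i$ isolated vertices and $s$ larger components. Counting both sides of (1) gives $|\mathcal T|+|\mathcal D|-i=|\mathcal D|-|\mathcal A|$. Therefore
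$$2\operatorname{ISD}(\mathbb K)=i+s-|\mathcal T|=|\mathcal A|+s.\tag{2}$$
Now let $\mathcal Q$ be one of the $s$ larger components.

*The size of $\mathcal Q\cap\mathcal A$ is odd and at least three.* Let $X\in\mathcal Q\setminus\mathcal A$. Choose a neighbor $Z\in\mathcal Q$ of $X$ and a set $Y\in\mathcal D$ with $Y\subsetneq X$. By (1) we have $\bar X\in\mathcal D\setminus\mathcal A$, and $X,Z,Y,\bar X$ is a walk in $\mathcal D$. Thus $\mathcal Q\setminus\mathcal A$ is closed under complementation and has even size. As $|\mathcal Q|$ is odd, so is $|\mathcal Q\cap\mathcal A|$. Next take an edge $\{X,Z\}$ of $\mathcal Q$ and members $X_0\subseteq X$ and $Z_0\subseteq Z$ of $\mathcal A$. Then $Z,X_0,Z_0$ is a walk, so $\mathcal Q\cap\mathcal A$ has at least two members, and hence at least three.

*If $A\in\mathcal Q\cap\mathcal A$ is parallel to $B\in\mathcal A$, then $B\in\mathcal Q$.* By (1), $\bar A$ is a non-minimal member of $\mathcal D$, so $\bar A\not\subseteq B$. Hence $B\subsetneq\bar A$, and $B$ is adjacent to $A$.

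Each of the $s$ disjoint sets $\mathcal Q\cap\mathcal A$ is therefore a union of components of the parallelism graph, at least one of which is odd. So $s\le\operatorname{odd}(\mathcal A)$ and $s\le|\mathcal A|/3$. Inserting these into (2) completes 1 and 2. ∎

With $w$ the width of $\operatorname{Irr}(\mathbb K)$, we have $w\le w^*\le2w$. The new lower bound thus always implies the bound $w/2$ of [5], and the new upper bound can be used alongside the bound $w$. Part 2 is best possible, and the passage from $w$ to $w^*$ is necessary.

**Proposition 1 (Sharpness).**

1. For all positive integers $u,d$ with $u/2\le d\le2u/3$ there is a context with $w^*=u$ and $\operatorname{ISD}=d$.
2. For every $n\ge6$ there is a context with $\operatorname{ISD}=w=n$.

*Proof.* For 1, put $a=2d-u$, $b=2u-3d$ and $G=[3]^a\times[2]^b$. Take as attribute extents the sets $\{g:g_i\ne j\}$, for each coordinate $i$ and each of its values $j$. They are two-sided and form an antichain, so they are irreducible. Members of $\mathcal P$ from different coordinates are incomparable and not parallel. A ternary coordinate contributes width three and two ladders. A binary one contributes width two and one ladder. Thus $w^*=3a+2b=u$ and $\operatorname{ISD}=2a+b=d$.

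For 2, let the objects be the subsets $F\subseteq\mathbb Z_n$ that are empty, singletons, or pairs at cyclic distance at least three. Take the attribute extents
$$A_i=\{F:i\notin F\},\qquad B_i=\{F:F\cap\{i+1,i+2\}\ne\emptyset\}.$$
They are two-sided, because $\bar B_i=A_{i+1}\cap A_{i+2}$ and $\bar A_i=B_{i-1}\cap B_{i-2}$. Since $B_i\subseteq A_i$, they are covered by $n$ chains, and so by $n$ extent ladders.

The $B_i$ are pairwise incomparable. They omit the object $\emptyset$, which lies in every $A_j$. Hence they are irreducible, and no two of them cover $G$. For $n\ge6$ any two of them intersect. So no two lie in a common ladder. ∎

The matching also helps when too few columns are available.

**Proposition 2.** Given $\mathbb K$ and $k$, one can find in polynomial time at most $k$ extent ladders that together cover as many irreducible extents as possible.

*Proof.* Let $\mathcal P$ consist of the two-sided irreducible extents and their complements. Give the edges of $\Gamma(\mathcal P)$ cost zero. Add each rung as an edge whose cost is the number of irreducible extents in it. By Lemma 3, a matching that misses at most $2k$ vertices amounts to a set of discarded rungs and a partition of the rest into at most $k$ ladders. A cheapest such matching can be found in polynomial time [11, Chapter 26]. ∎

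### 3.2 Nominal, contranominal and biordinal scales

From now on $\mathcal S$ is a nonempty family of basic scales. Hardness does not automatically pass to larger families, since additional scales create additional blocks. Each reduction below therefore accounts for all scales that $\mathcal S$ may contain.

**Proposition 3.** If $\mathcal S$ contains a multiordinal scale with at least three parts, or some $\mathbb N_n^c$ with $n\ge3$, then $\mathcal S$ is hard.

*Proof.* It is NP-complete to decide whether the edge set $E$ of a tripartite graph can be partitioned into triangles [2]. Let $V_0,V_1,V_2$ be the vertex classes, with indices modulo three. By adding isolated vertices we may assume $|V_i|\ge3$. Put $G=V_0\cup V_1\cup V_2$. To an edge $uv$ with $u\in V_i$ and $v\in V_{i+1}$ assign the set
$$U_{uv}=\{u\}\cup(V_{i+1}\setminus\{v\}),$$
which we say has type $i$.

Sets of one type are distinct and of equal size, and a set of type $i$ meets exactly $V_i$ and $V_{i+1}$. So the $U_e$ form an antichain. No two of them cover $G$: two sets of type $i$ miss $V_{i+2}$, and sets of types $i$ and $i+1$ cover only one vertex of $V_i$.

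Sets of the same type intersect. Sets $U_{uv}$ and $U_{v'x}$ of types $i$ and $i+1$ are disjoint iff $v=v'$. Hence at most three of the sets are pairwise disjoint, and three are so iff their edges form a triangle. In that case they partition $G$.

If $\mathcal S$ contains a multiordinal scale with at least three parts, take the $U_e$ as attribute extents. Otherwise take their complements. In both cases all attribute extents are irreducible. Each triangle yields a block: map its three sets to three different values, chosen from different parts in the multiordinal case.

Conversely, every block is an antichain. For an ordinal or interordinal scale it has at most two members. For a multiordinal scale its members are pairwise disjoint, and for a contranominal scale their complements are. In either context, therefore, the only blocks with more than two members are the triangles. So $\operatorname{sd}_{\mathcal S}\le|E|/3$ iff $E$ can be partitioned into triangles. ∎

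For a biordinal scale, the difficulty lies in finding the extent $H$ of Lemma 2. Separating two sets by complementary closed sets is known to be NP-complete in finite closure systems [12]. We encode such a separation in a covering number.

**Proposition 4.** If $\mathcal S$ consists of ordinal, interordinal and biordinal scales and contains some $\mathbb M_{n,m}$ with $m\ge2$, then $\mathcal S$ is hard.

*Proof.* It is NP-complete to decide whether the vertex set of a hypergraph $(V,E)$ can be partitioned into two sets that both meet every edge [7, SP4]. By deleting isolated vertices and taking disjoint copies, we may assume that $|V|\ge3$ and that each vertex lies in some edge but not in all edges.

Let $E^+$ and $E^-$ be copies of $E$, and put $G_0=V\cup E^+\cup E^-$. Let $\mathcal U$ consist of the $2|V|$ sets
$$U_v^\pm=\{v\}\cup\{e^\pm:v\in e\}.$$
Then $\mathcal U\cup\{E^+,E^-\}$ is an antichain, and no two members of $\mathcal U$ cover $G_0$.

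Put $G=G_0\times\{0,1,2\}$, and call the sets $\widehat W=W\times\{0,1,2\}$ *full*. The attribute extents are $\widehat U$ and its complement for each $U\in\mathcal U$, together with
$$p(U)=(G_0\setminus U)\times\{0,1\}\quad(U\in\mathcal U),\qquad r(W)=W\times\{0,2\}\quad(W\in\mathcal U\cup\{E^+,E^-\}).$$
These last $4|V|+2$ sets form an antichain $\mathcal A$. They are irreducible, since they are not full while all strictly larger attribute extents are. We claim that $\operatorname{sd}_{\mathcal S}\le2|V|+1$ iff the required partition exists.

Let $V=V^+\cup V^-$ be such a partition. For each $U\in\mathcal U$, one biordinal measure produces $r(U)$, $\widehat U$, $p(U)$ and the complement of $\widehat U$. The two sets
$$H^\pm=\bigcup_{v\in V^\pm}\widehat{U_v^\pm}\tag{3}$$
are complementary. Each is thus an intersection of attribute extents. As $r(E^\pm)\subseteq H^\pm$, one further measure produces $r(E^+)$ and $r(E^-)$.

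Conversely, suppose that $2|V|+1$ blocks suffice. Each contains at most two members of $\mathcal A$, so they partition $\mathcal A$ into pairs. By Lemma 2, paired sets are parallel. No two members of $\mathcal A$ cover $G$, so paired sets are disjoint. The only member of $\mathcal A$ disjoint from $p(U)$ is $r(U)$. Hence $r(E^+)$ is paired with $r(E^-)$. Whether their block is biordinal or interordinal, there are complementary extents $H^+\supseteq r(E^+)$ and $H^-\supseteq r(E^-)$.

The attribute extents properly containing $r(E^+)$ are the complements of the sets $\widehat{U_v^-}$. So $H^+$ is either $r(E^+)$ or an intersection of such complements, and symmetrically for $H^-$. The complement of $r(E^\pm)$ is neither full nor equal to $r(E^\mp)$, which excludes the first alternative. Thus (3) holds for some $V^+,V^-\subseteq V$. These sets partition $V$, because $H^+$ and $H^-$ partition $G$. Both meet every edge, because $r(E^\pm)\subseteq H^\pm$. ∎

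### 3.3 Mixed and bounded families

Throughout this subsection, $\mathcal S$ consists of scales $\mathbb O_n$, $\mathbb I_n$ and $\mathbb M_{n,1}$ with $n\ge2$. With $\sup\emptyset=0$, put
$$o=\sup\{n-1:\mathbb O_n\in\mathcal S\text{ or }\mathbb M_{n,1}\in\mathcal S\},\qquad\ell=\sup\{n-1:\mathbb I_n\in\mathcal S\}.$$

We need contexts with prescribed inclusions among the irreducible extents and their complements. A **pattern** is a finite nonempty ordered set $L$ with an order-reversing involution $a\mapsto\bar a$, such that $a$ and $\bar a$ are always incomparable. The following construction is the usual representation of a poc set by ultrafilters [10], restricted to polynomially many of them.

**Lemma 4.** Let $L$ be a pattern and $N\subseteq L$. Suppose that $N$ contains some pair $\{a,\bar a\}$, or that all scales in $\mathcal S$ are ordinal. One can construct in polynomial time a context whose irreducible extents correspond bijectively to $N$, and whose blocks are the subsets of the following sets:

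- (B1) chains in $N$ with at most $o$ elements;
- (B2) sets $C\cup\{\bar c:c\in C\}\subseteq N$, where $C$ is a chain with at most $\ell$ elements;
- (B3) sets $\{a,\bar a\}\cup C\subseteq N$, where $C$ is a chain of at most $n-1$ elements strictly below $a$, for some $\mathbb M_{n,1}\in\mathcal S$.

*Proof.* Call $F\subseteq L$ *consistent* if no $a,b\in F$ satisfy $a\le\bar b$. A maximal consistent set $F$ contains exactly one element of each pair $\{c,\bar c\}$. Indeed, it cannot contain both. If neither could be added, there would be $a,b\in F$ with $a\le\bar c$ and $b\le c$, and then $a\le\bar b$.

The sets $\{a,\bar b\}$ with $a\not\le b$ are consistent. So are the sets $\{\bar a\}\cup\{b:b>a\}$, because $b,b'>a$ and $b\le\overline{b'}$ would give $a<\bar a$. Extend each of these sets greedily to a maximal consistent set, and let $G$ be the collection of the results. Put $\langle a\rangle=\{F\in G:a\in F\}$, and take the sets $\langle a\rangle$ with $a\in N$ as attribute extents.

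The set $\langle\bar a\rangle$ is the complement of $\langle a\rangle$. Consistency and the objects of the first kind show that $\langle a\rangle\subseteq\langle b\rangle$ iff $a\le b$. The objects of the second kind show that $\langle a\rangle$ is not an intersection of sets $\langle b\rangle$ with $b>a$. Hence $\langle a\rangle$ is irreducible if $a\in N$, and is not an extent if $a\notin N$. In particular, the complement of a two-sided irreducible extent is irreducible.

If $N$ contains a pair, then $\emptyset$ is a reducible extent. Lemma 2 now gives the chains for ordinal scales and (B2) for interordinal ones. For $\mathbb M_{n,1}$, either both $H$ and $\bar H$ are irreducible, which gives (B3), or neither is. In the latter case the block is a chain of at most $n-1$ elements, and all such chains occur with $H=G$. ∎

The remaining reductions start from the NP-complete problem of three-dimensional matching [7, SP1]. We are given disjoint sets $X,Y,Z$ of size $q$ and a set $T\subseteq X\times Y\times Z$ of $t$ triples. We may assume that every element occurs in a triple. A *solution* is a set of $q$ triples covering $X\cup Y\cup Z$.

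We specify patterns by symbols and generating relations. Each symbol $u$ comes with $\bar u$, and each relation $u<v$ comes with $\bar v<\bar u$.

In the next two proofs there is a small pattern for each triple, called its *gadget*, and there are further pairs outside the gadgets. One member of each further pair is minimal, and the generating relations place it below at most one element of each gadget. Consequently, elements of different gadgets are incomparable. The two members of a further pair are incomparable too, since otherwise $u\le\bar u$ would hold within a gadget. So the result is a pattern.

**Proposition 5.** If $o\ge3$ and $\mathcal S$ contains a scale that is not ordinal, then $\mathcal S$ is hard.

*Proof.* For $\tau=(x,y,z)\in T$ take the gadget $R_\tau=\{a_\tau,\bar a_\tau\}$ and the relations
$$x<a_\tau<y,\qquad b_\tau<\bar a_\tau<z.$$
If $\mathcal S$ contains no biordinal scale, omit the symbols $b_\tau$ throughout. Let $N$ consist of $X\cup Y\cup Z$, the $b_\tau$ and the gadgets. By Lemma 4, every block is a chain or lies in a set $R_\tau\cup\{x\}$ or $R_\tau\cup\{b_\tau\}$. We show that $t+q$ blocks suffice iff there is a solution.

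Given a solution, use the two displayed chains for each of its triples, and use $R_\tau\cup\{b_\tau\}$ for each other triple. These are $2q+(t-q)$ blocks.

Conversely, take a cover by at most $t+q$ blocks. Select a block for each element of $Y\cup Z$. These are $2q$ distinct chains, each with at most one gadget element. At most $t-q$ blocks remain, each with at most two gadget elements. There are $2t$ gadget elements, so all these bounds are attained, and each gadget element lies in exactly one block. The unselected blocks therefore contain $t-q$ whole gadgets. Let $T'$ be the set of the other $q$ triples. Every selected block contains a gadget element belonging to $T'$, so $T'$ covers $Y\cup Z$.

No unselected block contains an element of $X$. Without biordinal scales, such a block equals some $R_\tau$. With them, let $\tau\notin T'$ and consider a block containing $b_\tau$. It has a gadget element, which must lie in $R_\tau$. So it is the unselected block containing $R_\tau$, and it equals $R_\tau\cup\{b_\tau\}$. Hence $X$ is covered by the selected chains, and $T'$ covers $X$. ∎

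**Proposition 6.** Suppose that $o=2$. If $\ell\ge2$ or $\mathcal S$ contains a biordinal scale, then $\mathcal S$ is hard.

*Proof.* For $\tau=(x,y,z)$ take the gadget generated by $b_\tau<a_\tau$, with the relations
$$a_\tau<x,\qquad\bar a_\tau<y,\qquad b_\tau<z.$$
If $\ell\le1$, put $k=3$ and $R_\tau=\{a_\tau,\bar a_\tau,b_\tau\}$. If $\ell\ge2$, put $k=4$, include $\bar b_\tau$ in $R_\tau$, and add the relation $\bar b_\tau<z'$, where $z'$ is the copy of $z$ in a new set $Z'$. Call the $kq$ elements of $X,Y,Z$ and, if present, $Z'$ *outer*. Let $N$ consist of the outer elements and the sets $R_\tau$.

By Lemma 4, each $R_\tau$ is a block, and no block meets two of them. A block containing an outer element is a chain with at most two elements, only one of which is outer.

A solution gives a cover by $kq$ two-element chains and $t-q$ sets $R_\tau$. Conversely, take a cover by at most $kq+t-q$ blocks, and select a block for each outer element. The remaining blocks meet at most $t-q$ of the $R_\tau$. So at least $q$ of the $R_\tau$ are covered entirely by the $kq$ selected blocks. It follows that there are exactly $q$ of these, and that each selected block meets one of them. Their triples form a solution. ∎

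Case (i) of the next proposition is Lonc's theorem on partitions into chains of bounded size [9]. One construction handles it together with the three other cases.

**Proposition 7.** $\mathcal S$ is hard in each of the following cases:

- (i) all scales in $\mathcal S$ are ordinal and $3\le o<\infty$;
- (ii) $o\le1$, $\mathbb M_{2,1}\notin\mathcal S$ and $3\le\ell<\infty$;
- (iii) $o=1$, $\mathbb M_{2,1}\in\mathcal S$ and $\ell\ge3$;
- (iv) $o=1$, $\mathbb M_{2,1}\in\mathcal S$ and $\ell\le1$.

*Proof.* Let $h$ be $o-1$, $\ell-1$, $1$ and $1$ in the respective cases. Build an ordered set $Q$ from the relations $x<a_\tau<y$ for $\tau=(x,y,z)\in T$. For each $z\in Z$, occurring in $t_z$ triples, add $t_z-1$ new chains of $h$ elements, called *fillers*. Place them below all $a_\tau$ with $z\in\tau$. There are $t-q$ fillers in total.

Let $L$ be the disjoint union of $Q$ and its barred dual. Take $N=Q$ in (i) and $N=L$ in (ii). In (iii) and (iv), let $N$ be $L$ without the barred fillers. By Lemma 4, the intersection of a block with $Q$, which we call its *trace*, is a chain.

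*In cases (i)–(iii), $t$ blocks suffice iff there is a solution.* Given a solution, take the chains $\{x,a_\tau,y\}$ for its triples. Combine each other $a_\tau$ with its own filler below it. Adding to these chains those bars that lie in $N$ gives $t$ blocks covering $N$.

Conversely, let $t$ traces cover $Q$. The $a_\tau$ form an antichain of size $t$, so they correspond bijectively to the traces. The elements of $X$ and the fillers form $t$ mutually incomparable chains. Each trace therefore meets exactly one of these chains and contains it entirely.

In all three cases a trace containing a filler has at most $h+1$ elements, so it contains no element of $Y$. Let $T'$ consist of the $q$ triples whose traces meet $X$. Then $T'$ covers $X$ and $Y$. The other triples correspond bijectively to the fillers, so exactly $t_z-1$ of them contain $z$. Thus $T'$ covers $Z$ as well.

*In case (iv), $t+q$ blocks suffice iff there is a solution.* Here a block with more than one element lies in a set $\{c,\bar c\}\subseteq N$, or in a set $\{c,\bar c,u\}\subseteq N$ with $u<c$. For each triple of a solution use $\{y,\bar y,a_\tau\}$ and $\{\bar x,x,\bar a_\tau\}$. For each other triple use $\{a_\tau,\bar a_\tau\}$ together with its own filler.

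Conversely, in a cover by at most $t+q$ blocks, select a block for each of the $2q$ maximal elements $y$ and $\bar x$. These blocks are distinct, and each contains at most one of the $2t$ elements $a_\tau,\bar a_\tau$. Every other block contains at most two. As in Proposition 5, each selected block contains exactly one, and the $t-q$ other blocks contain whole pairs $\{a_\tau,\bar a_\tau\}$. The remaining $q$ triples form a set $T'$ covering $X$ and $Y$.

The selected blocks have no room for a filler, and each other block has room for one. So the fillers again correspond bijectively to $T\setminus T'$, and $T'$ covers $Z$. ∎

### 3.4 The classification

Every family not covered by these reductions can be handled by a matching.

**Theorem 2 (Dichotomy for the Scaling Dimension).** Let $\mathcal S$ be a nonempty family of basic scales, and put $\mathcal S'=\mathcal S\setminus\{\mathbb O_2\}$. Then $\operatorname{sd}_{\mathcal S}$ can be computed in polynomial time in each of the following cases:

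- (a) $\mathcal S'\subseteq\{\mathbb O_3,\mathbb I_2\}$;
- (b) $\mathbb I_3\in\mathcal S'\subseteq\{\mathbb I_2,\mathbb I_3,\mathbb M_{2,1}\}$;
- (c) $\mathcal S'$ is an infinite family of ordinal scales;
- (d) $\mathcal S'$ is an infinite family of interordinal scales.

In every other case it is NP-hard to decide whether $\operatorname{sd}_{\mathcal S}(\mathbb K)\le d$.

*Proof.* In case (c) the blocks are all chains of irreducible extents. The dimension is $w$, as in [5], and is computable in polynomial time [11, Chapter 14].

For the other cases, recall that a smallest cover by given sets of size at most two can be found in polynomial time. If a cover exists, the least size is the number of elements minus the size of a maximum matching among the two-element sets.

Suppose first that $\emptyset$ is not an extent. Then only ordinal scales admit measures. Suppose next that $\emptyset$ is irreducible. Then no extent is two-sided, so the blocks for $\mathbb I_n$ are the subsets of $\{\emptyset\}$, and those for $\mathbb M_{2,1}$ are the subsets of the sets $\{\emptyset,A\}$ with $A$ irreducible. In both situations, the blocks in (a), (b) and (d) have at most two members and are easily listed. We may thus assume that $\emptyset$ is a reducible extent, so that all parts of Lemma 2 apply.

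In case (a), blocks again have at most two members and can be listed.

In case (d), an irreducible extent that is not two-sided needs a column $\mathbb O_2$ of its own. If there is such an extent and $\mathbb O_2\notin\mathcal S$, the dimension is infinite. The two-sided irreducible extents are covered optimally by applying Lemma 3 to them and their complements.

In case (b), blocks have at most four members and can be listed by Lemma 2. For $\mathbb M_{2,1}$ it suffices to try $H=G$ and those $H$ for which $H$ or $\bar H$ is irreducible. Partition $\operatorname{Irr}(\mathbb K)$ into *units*: the complementary pairs that it contains, and the remaining singletons. Every block meets at most two units.

The union of the units met by a block is again a block. This is clear for ladders. Any other block lies in a set $\{A,H,\bar H\}$ of extents with $A\subseteq H$, where $H=G$ for $\mathbb O_2$. Completing its units can leave this set only if $A$ and $\bar A$ are both irreducible. In that event the irreducible sets among $A,\bar A,H,\bar H$ lie in an extent ladder with at most two rungs, and so form a block for $\mathbb I_3$. The problem is therefore to cover the units by sets of size at most two.

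Now let $\mathcal S$ satisfy none of (a)–(d). By Propositions 3 and 4 we may assume that it is a family as in Section 3.3.

- Let $o\ge3$. If some scale is not ordinal, Proposition 5 applies. Otherwise $o<\infty$, since (c) fails, and Proposition 7(i) applies.
- Let $o=2$. Since (a) fails, Proposition 6 applies.
- Let $o\le1$. Then $\mathcal S'$ consists of interordinal scales and possibly $\mathbb M_{2,1}$. Since (b) fails, $\ell\ne2$. If $\mathbb M_{2,1}\in\mathcal S$, Proposition 7(iii) or 7(iv) applies. Otherwise $3\le\ell<\infty$, since (a) and (d) fail, and Proposition 7(ii) applies. ∎

## 4 Case Study

The drive concepts data set [6] describes five car designs by seven many-valued attributes. We abbreviate the conventional, all-wheel, mid-engine, rear-wheel and front-wheel designs by $c,a,m,r,f$, and write sets as words. The standard context displayed in [5] has the irreducible extents
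$$amrf,\quad mrf,\quad crf,\quad caf,\quad camf,\quad camr.$$
All of them are two-sided. Their width is four, so the bounds of [5] allow the values two, three and four.

The family $\mathcal P$ is the union of the four chains
$$c\subset ca\subset caf\subset camf,\qquad r\subset mr\subset mrf\subset amrf,\qquad f\subset crf,\qquad am\subset camr.$$
Hence $w^*=4$, and Theorem 1 gives $2\le\operatorname{ISD}\le8/3$. The dimension is two. The first two chains form one ladder and the last two form another, which yields the following smallest table.

| | column 1 | column 2 |
|---|---|---|
| conventional | 1 | 2 |
| all-wheel | 2 | 3 |
| front-wheel | 3 | 1 |
| mid-engine | 4 | 3 |
| rear-wheel | 5 | 2 |

The arXiv version of [5] reports the value three. Its cover uses the rungs $\{f,camr\}$ and $\{crf,am\}$ as separate ladders. They can be merged because $f\subset crf$.

## 5 Discussion and Future Work

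Theorem 2 has a counterpart in metric graph theory. Isometric embedding into a product of few paths is polynomial [3], while embedding into a product of three trees is NP-complete [1]. For scales, the complexity can change repeatedly as the family grows. The families
$$\{\mathbb I_2\}\subset\{\mathbb I_2,\mathbb M_{2,1}\}\subset\{\mathbb I_2,\mathbb M_{2,1},\mathbb I_3\}\subset\{\mathbb I_2,\mathbb M_{2,1},\mathbb I_3,\mathbb I_4\}$$
are alternately tractable and hard. Extending the classification, for instance to the crown scales of [8], will therefore require further arguments. The same holds for tables with missing values, which have different blocks.

We have not determined how well the hard dimensions can be approximated. Another problem raised in [5] asks for $k$ scales that reflect as many concepts as possible. Proposition 2 solves the interordinal variant in which only irreducible extents are counted. It does not address the count of all concepts.

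## 6 Conclusion

We have classified the complexity of the scaling dimension for all families of basic scales. Four types of families reduce to maximum matching, and unless P equals NP no other family admits a polynomial algorithm. For interordinal scales, the connection to the work of Fleiner and Eppstein turns the ladder characterization into an algorithm with an antichain as certificate of optimality. It also places the dimension between $w^*/2$ and $2w^*/3$, and every integer in this range occurs.
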